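\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\pr{\mathsf{P}}
\def\ep{\mathsf{E}}
\def\Var{\mathsf{Var}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\TV{\mathrm{TV}}
\def\FDP{\mathrm{FDP}}
\def\FDR{\mathrm{FDR}}
\def\pw{\mathrm{power}}
\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}

\begin{document}

\title{The Price of Not Assuming Sparsity in Multiple Two-sample Tests of Gaussian Partial Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu (2014) showed that multiple two-sample $t$ tests can profit from sparse means without relying on sparsity to control the false discovery rate (FDR), and suggested extending the method to partial correlations. We determine when such an extension is possible. Given $n$ observations from each of two $p$-variate Gaussian laws whose covariance eigenvalues lie between known constants, we control the FDR at level $\alpha$ as soon as $n\geq C\log p$. Neither the graphs nor their difference need be sparse. Suppose the graphs happen to have degree less than $d$, and $s$ partial correlations differ by about $\theta$. For $d\geq4$, $d^2\leq s\leq p/8$ and $\theta\leq c/d$, the sample size needed to find most of them under this guarantee has exact order
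\[
\theta^{-2}\log p+\theta^{-1}\sqrt{pd/s}.
\]
The second term is the price of not assuming sparsity. If the precision matrices are known to differ in $O(s)$ entries, the price becomes $\sqrt{s\log(1+p/s^2)}$, which is not monotone in $s$ and is at most $p^{1/4}$. This second rate is proved for bounded degree, changes of comparable size, unchanged conditional variances and $s$ at least a power of $p$. Finally, for bounded degree, $n\gg\log^2p$ and changed edges strong enough to pass a screen, Liu's power boundary carries over with its constant when $s\gg p/(n\log p)$. When $s\ll p/(n\log p)$, no valid procedure attains it.
\end{abstract}

\section{Introduction}

The comparison of two Gaussian graphical models leads to the tests
\begin{equation}\label{hyp}
H_{0ij}:\ \rho_{ij,1}=\rho_{ij,2}\quad\mbox{versus}\quad H_{1ij}:\ \rho_{ij,1}\neq\rho_{ij,2},\qquad 1\leq i<j\leq p,
\end{equation}
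where $\rho_{ij,k}$ is the partial correlation of variables $i$ and $j$ in population $k$. The dimension $p$ may be far larger than the sample size $n$. The goal is to find the changed pairs while controlling the FDR of Benjamini and Hochberg (1995).

For two mean vectors, Liu (2014) screens with a weighted sum of the sample means and tests with their difference. The resulting procedure controls the FDR asymptotically whether or not the means are sparse. If only $M$ coordinates have a nonzero mean, and the $s$ changed ones pass the screen, it finds standardized differences down to $\sqrt{2\log(M/s)}$. Sparsity is therefore a source of power and is not a condition for validity. Cai, Sun and Wang (2019) and Xia, Cai and Sun (2020) develop this idea further. Liu closes by proposing the same technique for (\ref{hyp}).

In graphical models, sparsity has had a different role. The tests of Liu (2013, 2017), Xia, Cai and Cai (2015) and Xia, Cai and Sun (2020) need it for their null distributions to be correct. Direct estimators of the difference of two precision matrices allow dense graphs if the difference is sparse; see Zhao, Cai and Li (2014) and Zhao, Ma and Kolar (2024). The corresponding inference of Kim, Liu and Kolar (2021) uses approximate sparsity of the difference and of the rows of an inverse Hessian.

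{\em Can a test of (\ref{hyp}) be valid for dense graphs and still have, on sparse graphs, the power of a test that assumes sparsity?} We show that the answer depends on the number $s$ of changed edges. Consider bounded-degree graphs with unchanged conditional variances and about $s$ changes of size about $\theta$, where $\theta$ is small and $p^\beta\leq s\leq p/8$ for a fixed $\beta>0$. With eigenvalues bounded throughout, the optimal sample sizes are as follows, up to constant factors.
\begin{center}
\begin{tabular}{l|l}
FDR control is required for & Sample size for high power\\ \hline
sparse graphs only & $\theta^{-2}\log p$\\
all graphs, with $O(s)$ changed precision entries & $\theta^{-2}\log p+\sqrt{s\log(1+p/s^2)}$\\
all graphs, with any difference & $\theta^{-2}\log p+\theta^{-1}\sqrt{p/s}$
\end{tabular}
\end{center}
We also obtain the last line for growing degree and arbitrary conditional variances. It is attained by a procedure that knows neither the degree, nor $s$, nor $\theta$.

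The reason for the dependence on $s$ is simple. A dense combination of the other variables can alter one partial correlation by $\theta$ and stay undetectable until $n\asymp\sqrt p/\theta$. Below that sample size no individual discovery can be certified. To spoil a fixed fraction of $s$ discoveries, however, many such combinations are needed, and their total strength is much easier to estimate. For $s\asymp p$ and fixed $\theta$, FDR control then needs order $\log p$ observations, while family-wise error control needs at least order $\sqrt p$.

The closest earlier lower bound is that of Ren, Sun, Zhang and Zhou (2015), who show that sparsity is necessary for root-$n$ estimation of one precision entry. Nickl and van de Geer (2013) and Cai and Guo (2017) find limits on adaptation to sparsity for confidence sets in regression. Gangrade, Nazer and Saligrama (2017) prove the bound $\theta^{-2}\log p$ for detecting a change. None of these treats the proportion of errors among many discoveries. Our procedure uses the idea, familiar from Robins and van der Vaart (2006), of estimating the loss of a pilot estimator on fresh data. The function $s\log(1+p/s^2)$ is known from sparse signal detection (Baraud, 2002).

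Section 2 describes the procedure and Section 3 states the results. Section 4 discusses their limits, and Section 5 contains the proofs. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. We fix $\kappa\geq6$, $0<\alpha\leq1/10$ and $0<\eta\leq\alpha/10$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on these three numbers. We always assume $p\geq C$, and we put $\tau=\sqrt{(\log p)/n}$.

\section{Verified screening-based FDR control procedure}

We observe independent samples of size $n$ from $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$. Unknown means can be removed by orthogonal contrasts, at the cost of one observation. Let $\Omega_k=\Sigma_k^{-1}=(\omega_{ij,k})$, and define
\[
\rho_{ij,k}=-\frac{\omega_{ij,k}}{\sqrt{\omega_{ii,k}\omega_{jj,k}}},\qquad z_{ij,k}=\mathrm{artanh}\,\rho_{ij,k},\qquad \delta_{ij}=z_{ij,1}-z_{ij,2}.
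\]
Let $\cV$ be the set of all $(\Omega_1,\Omega_2)$ with eigenvalues in $[1/\kappa,\kappa]$. Put $\cH_1=\{ij:i<j,\ \delta_{ij}\neq0\}$ and $m_1=|\cH_1|$. For a rejection set $\cR$,
\[
\FDP=\frac{|\cR\setminus\cH_1|}{\max(1,|\cR|)},\qquad \FDR=\ep[\FDP],\qquad \pw=\frac{|\cR\cap\cH_1|}{m_1}.
\]

Divide each sample into three parts, of sizes $n_0=\lfloor\eta n\rfloor$, $N=n-2n_0$ and $n_0$. The constants $C_1,\ldots,C_4$ below depend only on $\kappa$ and $\eta$, and are fixed in Section 5.

{\em Step 1, pilot estimates.} Let $\hat\Sigma_k$ be the second moment matrix of the first part of sample $k$. As in Cai, Liu and Luo (2011), let $w_{i,k}$ minimize $\|w\|_1$ subject to $\|\hat\Sigma_kw-e_i\|_\infty\leq C_1\tau$, where $e_i$ is the $i$th basis vector. Set $w_{i,k}=0$ if this is infeasible. Let $\tilde\Omega_k$ minimize $\max_i\|We_i-w_{i,k}\|$ over symmetric $W$ with eigenvalues in $[1/\kappa,\kappa]$. Both problems are convex.

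{\em Step 2, screening and testing.} For $J=\{i,j\}$, map each observation $x$ in the second part of sample $k$ to the bivariate residual
\begin{equation}\label{res}
\{(\tilde\Omega_k)_{JJ}\}^{-1}(\tilde\Omega_kx)_J.
\end{equation}
Pairwise residuals of this kind are used by Ren et al.\ (2015). Let $\hat z_{ij,k}$ be the inverse hyperbolic tangent of their uncentered sample correlation. The analogues of Liu's test and screening statistics are
\[
T_{ij}=\sqrt{N/2}\,(\hat z_{ij,1}-\hat z_{ij,2}),\qquad S_{ij}=\sqrt{N/2}\,(\hat z_{ij,1}+\hat z_{ij,2}).
\]
With $\lambda=3\sqrt{\log p}$, set
\[
\cB=\{ij:|S_{ij}|\geq4\lambda\},\quad \hat m=|\{ij:|S_{ij}|\geq2\lambda\}|,\quad t(x)=1+(1+\eta)\sqrt{2\log(C_2x)}.
\]
Let $\hat r$ be the largest $r\geq1$ such that at least $r$ pairs in $\cB$ have $|T_{ij}|\geq t(\hat m/r)$. Put $\hat t_1=t(\hat m/\hat r)$ and $\hat t_2=2\lambda$, and form the lists
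\[
\cL_1=\{ij\in\cB:|T_{ij}|\geq\hat t_1\},\qquad \cL_2=\{ij:|T_{ij}|\geq\hat t_2\}.
\]
Maximality gives $|\cL_1|=\hat r$. If there is no such $r$, let $\cL_1$ be empty.

{\em Step 3, verification.} For dense graphs the $T_{ij}$ can be badly biased. We estimate a bound on the average bias over each nonempty list $\cL_l$. Let $D$ be diagonal, with $D_{ii}$ the fraction of pairs in $\cL_l$ that contain $i$. For the observations $x_{a,k}$ in the third parts, put
\[
Z_{a,k}=(x_{a,k}x_{a,k}^\top\tilde\Omega_k-I)D^{1/2},\qquad
U=\frac{1}{n_0(n_0-1)}\sum_{k=1}^2\sum_{a\neq a'}\tr(Z_{a,k}^\top Z_{a',k}).
\]
This is a weighted form of the covariance test statistic of Cai and Ma (2013). Define
\[
\hat b_l=2\max(U,0)+\frac{2C_3\sqrt p\,\|D\|_F}{n},\qquad
\cR_l=\{ij\in\cL_l:|T_{ij}|\geq\hat t_l+C_4\sqrt n\,\hat b_l\}.
\]
Replace $\cR_l$ by the empty set if $|\cR_l|<|\cL_l|/2$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
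{\bf Verified screening (VS).} The rejection set is $\cR=\cR_1\cup\cR_2$.
\end{minipage}}
\end{center}

\section{Theoretical results}

\subsection{FDR control}

\begin{theorem}\label{valid}
If $n\geq C\log p$, the VS procedure has $\FDR\leq\alpha$ at every $(\Omega_1,\Omega_2)\in\cV$.
\end{theorem}

The theorem has no condition on sparsity or on the size of the changes. Its proof uses only that the pilots are symmetric, are computed from the first parts, and have eigenvalues in $[1/\kappa,\kappa]$. Any other pilots with these properties may be used.

\subsection{Power and optimal sample size}

Let $\cS=\cS(s,d,\theta)$ consist of the members of $\cV$ that satisfy the following conditions.

\medskip
\noindent{\bf (C1).} Each row of $\Omega_1$ and of $\Omega_2$ has at most $d$ nonzero entries.

\noindent{\bf (C2).} $m_1\geq s$, and $|\delta_{ij}|\geq\theta$ for all $ij\in\cH_1$.

\begin{theorem}\label{power}
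At a member of $\cS$, the VS procedure has $\ep[\pw]\geq1-\alpha$ in each of the following cases.

(i). $d\tau\leq c$ and $\theta\geq C\{\tau+n^{-1}\sqrt{pd/s}\}$.

(ii). $d\log p\leq c\sqrt n$, the union of the two graphs has at most $M$ edges,
\begin{equation}\label{screen}
\sqrt{n/2}\,|z_{ij,1}+z_{ij,2}|\geq16\sqrt{\log p}\quad\mbox{for all }ij\in\cH_1,
\end{equation}
and
\begin{equation}\label{sharp}
\sqrt{n/2}\,\theta\geq(1+3\eta)\sqrt{2\log(M/s)}+C\Big\{1+\sqrt{pd/(sn)}\Big\}.
\end{equation}
\end{theorem}

The next lower bound applies to every model that meets its conditions, sparse or not.

\begin{theorem}\label{lower}
Let $\Omega_1,\Omega_2$ have eigenvalues in $[2/\kappa,\kappa/2]$. Let $\Gamma$ have zero diagonal and off-diagonal entries $\rho_{ij,1}-\rho_{ij,2}$. Suppose that $\|\Gamma\|\leq c$ and that $\Gamma$ has at most $p/2$ nonzero rows. Under $(\Omega_1,\Omega_2)$ the following hold.

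(i). Every procedure with $\FDR\leq\alpha$ on $\cV$ satisfies
\[
\pr(\cR\neq\emptyset)\leq2\alpha+Cn\|\Gamma\|_F/\sqrt p.
\]

(ii). Every procedure with family-wise error rate at most $\alpha$ on $\cV$ satisfies, for all $i<j$,
\[
\pr(ij\in\cR)\leq\alpha+Cn|\Gamma_{ij}|/\sqrt p.
\]
\end{theorem}

These results show when Liu's boundary extends to partial correlations.

\begin{corollary}\label{cor}
Fix $d$, $0<\beta<\gamma\leq1$ and $\vartheta>\sqrt{2(\gamma-\beta)}$. Let $p\to\infty$ and $n/\log^2p\to\infty$. Consider models with eigenvalues in $[2/\kappa,\kappa/2]$ that satisfy (C1) and (\ref{screen}). Suppose that they have $O(p^\gamma)$ edges, that $m_1\asymp p^\beta$, and that $\sqrt{n/2}\,|\delta_{ij}|=\vartheta\sqrt{\log p}$ on $\cH_1$.

(i). If $m_1n\log p/p\to\infty$, the VS procedure with small enough $\eta$ eventually has $\ep[\pw]\geq1-\alpha$.

(ii). If $m_1n\log p/p\to0$, every procedure with $\FDR\leq\alpha$ on $\cV$ has $\limsup\pr(\cR\neq\emptyset)\leq2\alpha$.
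\end{corollary}

Indeed, in (i) the last term of (\ref{sharp}) is $o(\sqrt{\log p})$ for $s=m_1$. In (ii), $\|\Gamma\|\to0$ and $n^2\|\Gamma\|_F^2=O(m_1n\log p)$.

For classes $\mathcal C\subset\mathcal A$, let $n^*(\mathcal A,\mathcal C)$ be the least $n$ for which some procedure, possibly randomized, has $\FDR\leq\alpha$ on $\mathcal A$ and $\ep[\pw]\geq1-\alpha$ on $\mathcal C$.

\begin{theorem}\label{rateA}
If $d\geq4$, $d^2\leq s\leq p/8$ and $0<\theta\leq c/d$, then
\[
n^*(\cS,\cS)\asymp\frac{\log p}{\theta^2}\qquad\mbox{and}\qquad
n^*(\cV,\cS)\asymp\frac{\log p}{\theta^2}+\frac1\theta\sqrt{\frac{pd}{s}}.
\]
\end{theorem}

In this range, dropping the sparsity assumption costs only a constant factor if and only if $s$ is at least of order $pd\theta^2/\log^2p$.

\subsection{The case of a sparse difference}

Work on differential networks usually assumes that $\Delta=\Omega_1-\Omega_2$ is sparse. Let $\cD$ consist of the members of $\cV$ for which $\Delta$ has at most $4s$ nonzero entries, of any size and in any position. Let $\cS_0$ consist of the members of $\cS\cap\cD$ that satisfy one more condition.

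\medskip
\noindent{\bf (C3).} $\Delta$ has zero diagonal, and $|\delta_{ij}|\leq K\theta$ for all $i<j$.

\begin{theorem}\label{rateB}
Fix $d\geq4$, $0<\beta<1$ and $K\geq K_0$, where $K_0$ is an absolute constant. Let all constants depend on $d,\beta,K$ as well. If $p^\beta\leq s\leq p/8$ and $0<\theta\leq c$, then
\[
n^*(\cD,\cS_0)\asymp\frac{\log p}{\theta^2}+\sqrt{s\log\Big(1+\frac{p}{s^2}\Big)}.
\]
For comparison, $n^*(\cS_0,\cS_0)\asymp\theta^{-2}\log p$ and $n^*(\cV,\cS_0)\asymp\theta^{-2}\log p+\theta^{-1}\sqrt{p/s}$.
\end{theorem}

With a sparse difference, the price no longer depends on $\theta$. Its order increases with $s$ up to $p^{1/4}$, reached at $s\asymp\sqrt p$, and then falls to a constant at $s\asymp p$. Few changes leave little room to imitate a changed edge. Many changes make the imitation detectable.

\section{Discussion}

Beyond normality, Theorem \ref{valid} assumes only bounds on the eigenvalues. These cannot simply be removed.

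\begin{proposition}\label{eig}
Let $\Omega_2=I$ and $\Omega_1=I+\rho A$, where $A$ is the adjacency matrix of a matching and $0<\rho\leq1/3$. Suppose that a procedure has $\FDR\leq\alpha$ for all positive definite pairs and that $n=o(p/\log p)$. Then $\pr(\cR\neq\emptyset)\leq2\alpha+o(1)$ under $(\Omega_1,\Omega_2)$.
\end{proposition}

Unlike Liu's procedure, VS splits the samples, although it sets aside only a fraction $2\eta$. Its constants are conservative, and we make no claim about its numerical performance. The procedure behind Theorem \ref{rateB} uses $s$, $\theta$, $d$, $\beta$ and $K$. The rate when the assumed number of changes greatly exceeds the true number is not determined here. Neither is the rate under $\cD$ when the sparse model has unequal conditional variances.

\section{Proof of main results}

\subsection{Proof of Theorem \ref{valid}}

Condition on the first parts, and put $b_i=\sum_k\|(\Sigma_k\tilde\Omega_k-I)e_i\|^2$. Let $\tilde z_{ij,k}$ be the inverse hyperbolic tangent of the population correlation of (\ref{res}). Define $\bar T_{ij}$ and $\bar S_{ij}$ like $T_{ij}$ and $S_{ij}$, with $\tilde z$ in place of $\hat z$. Write $\xi_{ij}=T_{ij}-\bar T_{ij}$ and $\xi'_{ij}=S_{ij}-\bar S_{ij}$. By Lemma \ref{stat} below, the event
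\[
\mathcal E=\{|\xi_{ij}|<\lambda\mbox{ and }|\xi'_{ij}|<\lambda\mbox{ for all }i<j\}
\]
has probability at least $1-Cp^{-2}$.

We first bound the errors caused by noise. The argument is of the self-consistency type in Blanchard and Roquain (2008) and Wang and Ramdas (2022). Let
\[
\Xi_{ij}=\sum_{h\geq0:\,2^h\leq p^2}2^{h+1}I\{|\xi_{ij}|\geq t(2^h)-1\}.
\]
Lemma \ref{stat} gives $\ep\Xi_{ij}\leq C\sum_h2^h(C_22^h)^{-1-\eta}$, which is at most $\eta$ for large $C_2$. Also, $xI\{|\xi_{ij}|\geq t(x)-1\}\leq\Xi_{ij}$ for $1\leq x\leq p^2$. The set $\cB^+=\{ij:|\bar S_{ij}|\geq3\lambda\}$ is nonrandom. Let $\bar\Xi$ be the average of $\Xi_{ij}$ over $\cB^+$, or zero if $\cB^+$ is empty. On $\mathcal E$ we have $\cB\subset\cB^+$ and $|\cB^+|\leq\hat m$. Taking $x=\hat m/\hat r$ gives, on $\mathcal E$,
\begin{equation}\label{noise}
|\{ij\in\cL_1:|\xi_{ij}|\geq\hat t_1-1\}|\leq\bar\Xi\,|\cL_1|,\qquad\mbox{where }\ep\bar\Xi\leq\eta.
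\end{equation}
No pair has $|\xi_{ij}|\geq\hat t_2$ on $\mathcal E$.

We next bound the errors caused by bias. By Lemma \ref{ustat}, with probability at least $1-2\eta$, the average of $b_i+b_j$ over $\cL_l$ is at most $\hat b_l$ for each nonempty list. In that case at most $\eta|\cL_l|$ pairs in $\cL_l$ have $b_i+b_j>\hat b_l/\eta$. By Lemma \ref{stat}, we can choose $C_4$ so that every other null pair in $\cL_l$ has $|\bar T_{ij}|\leq C_4\sqrt n\,\hat b_l$. Such a pair enters $\cR_l$ only if $|\xi_{ij}|\geq\hat t_l$.

A nonempty $\cR_l$ has at least $|\cL_l|/2$ elements. On the events above, the FDPs of $\cR_1$ and $\cR_2$ are therefore at most $2\eta+2\bar\Xi$ and $2\eta$. The FDP of a union is at most the sum of the FDPs. Hence $\FDR\leq6\eta+2\eta+Cp^{-2}\leq\alpha$. \qed

\begin{lemma}\label{stat}
On $\cV$, $|\tilde z_{ij,k}-z_{ij,k}|\leq C(b_i+b_j)$. Given the first parts, both $\xi=\xi_{ij}$ and $\xi=\xi'_{ij}$ satisfy
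\[
\pr(|\xi|\geq t)\leq C\exp\{-t^2/(2+2\eta)\},\qquad 0\leq t\leq c\sqrt n.
\]
\end{lemma}

\begin{proof}
Drop the index $k$. The true residual $\varepsilon=(\Omega_{JJ})^{-1}(\Omega x)_J$ is independent of $x_{J^c}$. Its covariance is $(\Omega_{JJ})^{-1}$ and its correlation is $\rho_{ij}$. Both $\varepsilon$ and (\ref{res}) equal $x_J$ plus a linear function of $x_{J^c}$, so their difference $\nu$ is independent of $\varepsilon$. The eigenvalue bounds give
\[
\ep\|\nu\|^2\leq C\{\|(\tilde\Omega-\Omega)e_i\|^2+\|(\tilde\Omega-\Omega)e_j\|^2\}\leq C(b_i+b_j).
\]
The covariance of (\ref{res}) is $(\Omega_{JJ})^{-1}+\ep\nu\nu^\top$. Both covariances have eigenvalues in $[c,C]$, and on such matrices the transformed correlation is Lipschitz. This proves the first claim.

For the second, standardize the residuals to $(u,v)$ with correlation $\rho$, where $|\rho|\leq1-c$. The linear term in the Taylor expansion of $\hat z-\tilde z$ is the sample mean of $\{uv-\rho(u^2+v^2)/2\}/(1-\rho^2)$. This variable is sub-exponential, with mean zero and variance one. By Bernstein's inequality, the three sample second moments are within $Ct/\sqrt n$ of their means, except with probability $Ce^{-t^2}$. The Taylor remainder in $\xi$ is then at most $Ct^2/\sqrt n$. The linear part of $\xi$ exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2+Cy/\sqrt n)\}$. Take $y=t-Ct^2/\sqrt n$, with $c$ small.
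\end{proof}

\begin{lemma}\label{ustat}
Let $b$ be the average of $b_i+b_j$ over a nonempty $\cL_l$. On $\cV$, given the first two parts, with probability at least $1-\eta$,
\[
b\leq\hat b_l\leq3b+4C_3\sqrt p\,\|D\|_F/n.
\]
\end{lemma}

\begin{proof}
With $\mu_k=\ep Z_{1,k}$ we have $\ep U=\sum_k\|\mu_k\|_F^2=\sum_iD_{ii}b_i=b$. In the Hoeffding decomposition of the kernel, the linear term has variance
\[
\Var(x^\top\tilde\Omega_kD^{1/2}\mu_k^\top x)\leq C\|D\|\,b.
\]
For independent observations $x,y$, the degenerate term has variance at most
\[
\ep\{(x^\top y)^2(x^\top\tilde\Omega_kD\tilde\Omega_ky)^2\}\leq Cp\|D\|_F^2.
\]
Here we used Cauchy--Schwarz and $\ep(x^\top Ay)^4\leq C\|A\|_F^4$. Thus $\Var\,U\leq C(\|D\|b/n+p\|D\|_F^2/n^2)$. For large $C_3$, Chebyshev's inequality gives $|U-b|\leq b/2+C_3\sqrt p\|D\|_F/n$ with probability at least $1-\eta$. Both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{power}}

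Choose $C_1$ so that, by Bernstein's inequality, at every member of $\cV$,
\begin{equation}\label{maxnorm}
\|\hat\Sigma_k-\Sigma_k\|_\infty\leq C_1\tau,\qquad\|\hat\Sigma_k\Omega_k-I\|_\infty\leq C_1\tau,\qquad k=1,2,
\end{equation}
with probability at least $1-p^{-2}$. On this event $\Omega_ke_i$ is feasible in Step 1. Under (C1), the error $h=w_{i,k}-\Omega_ke_i$ then satisfies $\|h\|_1\leq2\sqrt d\|h\|$ and
\[
\|h\|^2/\kappa-C_1\tau\|h\|_1^2\leq h^\top\hat\Sigma_kh\leq2C_1\tau\|h\|_1.
\]
In both cases of the theorem $d\tau\leq c$, so $\|h\|\leq C\sqrt d\,\tau$. The projection in Step 1 at most doubles the largest column error. Hence
\begin{equation}\label{pilot}
\max_{i,k}\|(\tilde\Omega_k-\Omega_k)e_i\|\leq C\sqrt d\,\tau,\qquad\max_ib_i\leq Cd\tau^2.
\end{equation}
By Lemma \ref{stat}, $\bar T_{ij}$ and $\bar S_{ij}$ are within $a=Cd\log p/\sqrt n$ of $\sqrt{N/2}\,(z_{ij,1}\mp z_{ij,2})$.

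A list with at least $s/2$ pairs, all in the union graph, has $\|D\|_F^2\leq8d/s$. For such a list, on the event of Lemma \ref{ustat},
\begin{equation}\label{bhat}
\sqrt n\,\hat b_l\leq C\Big\{a+\sqrt{pd/(sn)}\Big\}.
\end{equation}
Below we work on $\mathcal E$, on (\ref{maxnorm}), and on the event of Lemma \ref{ustat} for the list concerned.

(i). Here $a\leq\lambda/2$. Null pairs have $|T_{ij}|<2\lambda$, and the others have $|T_{ij}|\geq\sqrt{N/2}\,\theta-2\lambda$. Thus $\cL_2=\cH_1$ as soon as $\theta\geq C\tau$. By (\ref{bhat}) and the assumption on $\theta$, also $\cR_2=\cH_1$. This has probability at least $1-\eta-Cp^{-2}$.

(ii). Here $a\leq1$. Pairs outside the union graph have $|S_{ij}|<2\lambda$, so $\hat m\leq M$ and $\cB$ lies in the union graph. By (\ref{screen}), $\cH_1\subset\cB$. Choose $C'$ with $\pr(|\xi_{ij}|>C')\leq\eta^2$, and let $G=\{ij\in\cH_1:|\xi_{ij}|\leq C'\}$. By Markov's inequality, $|G|\geq(1-\eta)m_1$ and $\bar\Xi\leq1/4$, except with probability $5\eta$.

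Since $(1+3\eta)\sqrt{1-2\eta}\geq1+\eta$, condition (\ref{sharp}) gives
\[
|T_{ij}|\geq t(2M/s)+C''\Big\{1+\sqrt{pd/(sn)}\Big\},\qquad ij\in G,
\]
where $C''$ can be made as large as we wish. It follows that $\hat r\geq|G|\geq s/2$ and $\hat t_1\leq t(2M/s)$. By (\ref{bhat}), every pair in $G$ passes the threshold of Step 3.

Null pairs in $\cL_1$ have $|\xi_{ij}|\geq\hat t_1-1$, so (\ref{noise}) gives $|\cL_1|\leq4m_1/3\leq2|G|$. Thus $\cR_1$ is retained and contains $G$. The expected power is at least $(1-\eta)(1-6\eta-Cp^{-2})\geq1-\alpha$. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $A$ index the nonzero rows of $\Gamma$. Write $\Gamma_{AA}=\Gamma_+-\Gamma_-$ for its positive and negative spectral parts. Write $(\Omega_k)_{AA}=D_kP_kD_k$, where $D_k$ is positive diagonal and $P_k$ has unit diagonal. Then $P_1+\Gamma_+=P_2+\Gamma_-$.

Apply Lemma \ref{hide} below to the two populations independently, with $H_1=D_1\Gamma_+D_1$ and $H_2=D_2\Gamma_-D_2$. This gives a prior on $\cV$. Under it the two $A\times A$ precision blocks are diagonal rescalings of one matrix, so all pairs in $A$ are null. The chi-square divergence of the mixture from the given model satisfies $1+\chi^2\leq\exp(Cn^2\|\Gamma\|_F^2/p)$. The total variation distance therefore satisfies
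\[
\TV\leq\min(1,\sqrt{\chi^2}/2)\leq Cn\|\Gamma\|_F/\sqrt p.
\]
Lemma \ref{two} with $f=0$ proves (i). For (ii), use the same construction with $A=\{i,j\}$. The mixture then gives probability at most $\alpha$ to $\{ij\in\cR\}$. \qed

\begin{lemma}\label{two}
Suppose a procedure has $\FDR\leq\alpha$ at a given model and on the support of a prior. Suppose that at most $fm_1$ members of the given set $\cH_1$ are non-null in each model of that support. Let $\TV$ be the distance between the given law of the data and the mixture. Then, at the given model, $\ep[\pw]\leq f+2\alpha+\TV$. If $f=0$, then $\pr(\cR\neq\emptyset)\leq2\alpha+\TV$.
\end{lemma}

\begin{proof}
Let $\phi(\cR)$ be the smallest FDP of $\cR$ over the support. Its mean is at most $\alpha$ under the mixture, and hence at most $\alpha+\TV$ at the given model. For $\cR\neq\emptyset$,
\[
\FDP+\phi(\cR)\geq\max(0,1-fm_1/|\cR|)\geq\min(1,|\cR|/m_1)-f\geq\pw-f.
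\]
The second expression equals one when $f=0$. Take expectations.
\end{proof}

We shall use a Gaussian integral several times. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. For symmetric $B,B'$ of norm less than one,
\begin{equation}\label{gauss}
\int\varphi_{I+B}\,\varphi_{I+B'}/\varphi_I=\det(I-BB')^{-1/2}.
\end{equation}

\begin{lemma}\label{haar}
Let $O$ be Haar distributed on $SO(m)$, $m\geq3$. If $\|G\|\leq3/4$ and $\nu\geq1$, then
\[
\ep\det(I-GO)^{-\nu}\leq\exp(C\nu^2\|G\|_F^2/m).
\]
\end{lemma}

\begin{proof}
We use the following consequence of the logarithmic Sobolev inequality on $SO(m)$ (Meckes, 2019, Chapter 5). If $g$ is $L$-Lipschitz in the Frobenius norm, then $\log\ep e^{\nu g(O)}\leq\nu\ep g(O)+C\nu^2L^2/m$, with $C$ universal. On the convex set of contractions, $g(O)=-\log\det(I-GO)$ has gradient of Frobenius norm at most $4\|G\|_F$. It remains to bound $\ep g\leq\log\ep\det(I-GO)^{-1}$.

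Expand $\det(I-GO)^{-1}=\sum_{j\geq0}\tr\{\mathrm{Sym}^j(G)\,\mathrm{Sym}^j(O)\}$, where $\mathrm{Sym}^j$ denotes the action on symmetric $j$-tensors. The mean of $\mathrm{Sym}^j(O)$ is the orthogonal projection on the invariant tensors. Since $SO(m)$ is transitive on spheres, this space is zero for odd $j$. For even $j$ it is spanned by $\ep x^{\otimes j}$, with $x$ standard Gaussian. Let $y$ be an independent copy of $x$, and let $u$ be uniform on the unit sphere. For even $j\geq2$, the $j$th term has mean
\[
\frac{\ep(y^\top Gx)^j}{\ep(y^\top x)^j}=\ep\|Gu\|^j\leq(3/4)^{j-2}\|G\|_F^2/m.
\]
Summing gives $\ep g\leq3\|G\|_F^2/m$.
\end{proof}

\begin{lemma}\label{hide}
Let $\Omega$ have eigenvalues in $[2/\kappa,\kappa/2]$, and let $|A|\leq p/2$. For each positive semidefinite $A\times A$ matrix $H$ with $\|H\|\leq c$, there is a random precision matrix $\Omega'$ with eigenvalues in $[1/\kappa,\kappa]$ and $\Omega'_{AA}=\Omega_{AA}+H$. The likelihood ratios $L_H$ of the resulting $n$-sample mixtures satisfy
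\[
\ep_\Omega(L_HL_{H'})\leq\exp\{Cn^2\tr(\bar H\bar H')/p\},\qquad\mbox{where }\bar H=(\Omega_{AA})^{-1/2}H(\Omega_{AA})^{-1/2}.
\]
\end{lemma}

\begin{proof}
The matrix $F=(\Omega^{1/2})_{\cdot A}(\Omega_{AA})^{-1/2}$ has orthonormal columns. Let the $m=p-|A|$ columns of $F_\perp$ complete them to an orthonormal basis. Let $Q$ be the first $|A|$ columns of a Haar matrix in $SO(m)$. Set
\[
R=\{\bar H(I+\bar H)^{-1}\}^{1/2},\quad B=F_\perp QRF^\top+FRQ^\top F_\perp^\top,\quad\Omega'=\Omega^{1/2}(I+B)^{-1}\Omega^{1/2}.
\]
Since $\|B\|=\|R\|\leq1/2$, the eigenvalue bounds hold. Block inversion gives $F^\top(I+B)^{-1}F=(I-R^2)^{-1}=I+\bar H$. Hence $\Omega'_{AA}=\Omega_{AA}+H$.

Construct $R'$ and $B'$ from $H'$ and an independent $Q'$. Then $\det(I-BB')=\det(I-R'RQ^\top Q')^2$, and $Q^\top Q'$ is a corner of a Haar matrix. By (\ref{gauss}), $\ep_\Omega(L_HL_{H'})=\ep\det(I-GO)^{-n}$ with $G=R'R\oplus0$. Now use Lemma \ref{haar} and $\|G\|_F^2=\tr(R^2R'^2)\leq\tr(\bar H\bar H')$.
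\end{proof}

\subsection{Proof of Theorem \ref{rateA}}

The upper bound on $n^*(\cV,\cS)$ follows from Theorems \ref{valid} and \ref{power}(i). For $n^*(\cS,\cS)$, reject $\cL_2$. We showed that $\cL_2=\cH_1$ with probability at least $1-Cp^{-2}$ when $\theta\geq C\tau$ and $d\tau\leq c$.

{\em The term $\theta^{-2}\log p$.} Let $\Omega_2=I$ and $\Omega_1=I+(\tanh\theta)A$, where $A$ is the adjacency matrix of a uniformly random matching with $s$ edges. Suppose a procedure meets both requirements on these models. By Markov's inequality, with probability at least $1-4\alpha\geq0.6$, we have $|\cR|\leq2s$ and $\cR$ contains at least $s/2$ edges of the matching.

Now draw the data from $(I,I)$, independently of the matching. Any $j$ given edges lie in the matching with probability at most $p^{-j}$, so the same event has probability at most $2^{2s}p^{-s/2}$. The Kullback--Leibler divergence between the two joint laws is at most $2ns\theta^2$. The data processing inequality gives
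\[
0.6\{(s/2)\log p-2s\log2\}\leq2ns\theta^2+\log2.
\]
Thus $n\geq c\theta^{-2}\log p$.

{\em The term $\theta^{-1}\sqrt{pd/s}$.} Take $q=\lceil s/\binom d2\rceil$ disjoint groups of $d$ variables. Then $qd\leq\min(p/2,Cs/d)$. Define $x$ by $x/(1+x)=\tanh\theta$. Let $\Omega_2=I$, and let $\Omega_1-I$ have the block $x\mathbf 1\mathbf 1^\top$ on each group and zeros elsewhere. This model lies in $\cS$.

Perturb $\Omega_2$ by Lemma \ref{hide}, with $H=x\bigoplus_{l=1}^qu_lu_l^\top$ for independent uniform sign vectors $u_l\in\{\pm1\}^d$. Two variables of a group with equal signs now form a null pair. For any signs, at least one third of the pairs in each group are of this kind. Lemma \ref{two} with $f=2/3$ shows that a successful procedure requires $\TV\geq1/3-3\alpha\geq1/30$. On the other hand,
\[
1+\chi^2\leq\ep\exp\Big\{\frac{Cn^2x^2}{p}\sum_l(u_l^\top u_l')^2\Big\}\leq\Big(1-\frac{2Cn^2x^2d}{p}\Big)^{-q/2}
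\]
whenever the last base is positive, because $u_l^\top u_l'$ is sub-Gaussian with variance factor $d$. The right side tends to one as $n^2x^2dq/p\to0$. Hence $n\geq c\theta^{-1}\sqrt{pd/s}$. \qed

\subsection{Proof of Theorem \ref{rateB}}

The matching models of Section 5.4 lie in $\cS_0$. They give the lower bound $c\theta^{-2}\log p$ in all three statements. Theorem \ref{lower}(i), applied to one of them, gives $n^*(\cV,\cS_0)\geq c\theta^{-1}\sqrt{p/s}$. The upper bounds in the two comparison statements follow from Theorem \ref{rateA}. It remains to treat $n^*(\cD,\cS_0)$.

\medskip
{\em Upper bound: the procedure.} On $\cS_0$, (\ref{pilot}) gives $\|\tilde\Omega_k-\Omega_k\|_\infty\leq C_5\tau$ with probability at least $1-p^{-2}$. Obtain $\bar\Omega_1$ and $\bar\Delta$ from $\tilde\Omega_1$ and $\tilde\Omega_1-\tilde\Omega_2$ by deleting all entries of size at most $2C_5\tau$. Put $\bar\Omega_2=\bar\Omega_1-\bar\Delta$ and $\bar\Sigma_k=\bar\Omega_k^{-1}$. Reject the pairs in the support of $\bar\Delta$ if the following checks all succeed, and reject nothing otherwise.
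\begin{itemize}
\item[(a)] Both $\bar\Omega_k$ have eigenvalues in $[1/(2\kappa),2\kappa]$, and $\|\hat\Sigma_k-\bar\Sigma_k\|_\infty\leq C_6\tau$.
\item[(b)] $\bar\Delta$ has zero diagonal and between $2s$ and $4s$ nonzero entries. There are at most $2d$ in each row, and their sizes lie in $[\theta/C_6,C_6\theta]$.
\item[(c)] The statistics $U_1,U_2$ defined below are at most $y=s\epsilon^\ell$.
\end{itemize}
Here $\epsilon\in(0,1)$ is a small constant and $\ell$ is an integer, both chosen below.

On $\cS_0$ the diagonals agree, so $|\Delta_{ij}|\asymp|\delta_{ij}|$. If $\tau/\theta$ is small, then on (\ref{maxnorm}) the matrices $\bar\Delta$ and $\Delta$ have the same support. Bounded degree also gives $\|\bar\Sigma_k-\Sigma_k\|\leq C\tau$. Thus (a) and (b) hold for large $C_6$.

Fix $k$, and suppose that (a) and (b) hold. Let $\mu=(\Sigma_k-\bar\Sigma_k)\bar\Delta/\theta$, keeping only the at most $4s$ columns in which $\bar\Delta$ is nonzero. Its rows $\mu_i$ satisfy $r_i:=\|\mu_i\|^2\leq r_0$ for a constant $r_0\geq1$. We estimate
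\[
f_k=f(\mu)=\sum_{i=1}^pr_i^\ell.
\]
Take $2\ell$ disjoint groups of size $\lfloor N/(2\ell)\rfloor$ from the second part of sample $k$. Let $Y^a$ be $\mu$ with $\Sigma_k$ replaced by the second moment matrix of group $a$, and let $Y^a_i$ be its rows. Define
\[
U_k=\frac1{(2\ell-1)!!}\sum_{i=1}^p\sum_\pi\prod_{\{a,a'\}\in\pi}\langle Y_i^a,Y_i^{a'}\rangle,
\]
where $\pi$ ranges over the pairings of $\{1,\ldots,2\ell\}$. This is the symmetric multilinear form of $f$, evaluated at $Y^1,\ldots,Y^{2\ell}$. Given the first parts, it is unbiased for $f_k$.

\medskip
{\em Upper bound: accuracy of check (c).} Set
\[
c_0=\frac{\beta}{2\log(16r_0/\epsilon)},\qquad \ell=\max\{1,\lceil c_0\log(p/s^2)\rceil\}.
\]
Since $\|\bar\Delta\|\leq C\theta$, the covariance operator of each $Y^a$ is at most $wI$, with $w=C\ell/n$. Expand $U_k$ in the independent centered matrices $Y^a-\mu$. Terms that involve different sets of groups are orthogonal. Writing $(2\ell)_j$ for the falling factorial, which is at least $(2\ell/e)^j$, we get
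\[
\Var\,U_k\leq\sum_{j=1}^{2\ell}\frac{w^j\|\nabla^jf(\mu)\|_F^2}{j!\,(2\ell)_j}
\leq\sum_{i=1}^p\sum_{j=0}^{2\ell}\frac{v^j}{j!}\|\nabla^jg(\mu_i)\|_F^2,
\]
where $v=C/n$ and $g(u)=(u^\top u)^\ell$.

Let $\zeta$ be a standard complex Gaussian vector of the same dimension as $\mu_i$. Its monomials are orthogonal, so Taylor's formula shows that the inner sum equals
\[
\ep|g(\mu_i+\sqrt v\,\zeta)|^2=\ep|r_i+2\sqrt v\,\mu_i^\top\zeta+v\,\zeta^\top\zeta|^{2\ell}.
\]
The $L^{2\ell}$ norm of $\mu_i^\top\zeta$ is at most $C\sqrt{\ell r_i}$. The variable $\zeta^\top\zeta$ is a sum of at most $4s$ independent centered sub-exponential terms, so its $L^{2\ell}$ norm is at most $C(\sqrt{s\ell}+\ell)$. As $\ell\leq s$, with $\sigma=C\sqrt{s\ell}/n$ we obtain
\[
\Var\,U_k\leq\sum_i(2r_i+\sigma)^{2\ell}\leq(16r_0)^\ell f_k+p(2\sigma)^{2\ell}.
\]

Say that the $k$th check errs if $f_k\geq2y$ and $U_k\leq y$, or if $f_k\leq y/2$ and $U_k>y$. By Chebyshev's inequality, its error probability is at most
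\begin{equation}\label{err}
\frac4s\Big(\frac{16r_0}{\epsilon}\Big)^\ell+\frac{4p}{s^2}\Big(\frac{2\sigma}{\epsilon}\Big)^{2\ell}.
\end{equation}
The first term is $O(p^{-\beta/2})$ by the choice of $c_0$. If $p\leq s^2$, then $\ell=1$, and the second term is small for $n\geq C\sqrt{p/s}$. If $p>s^2$, then $p/s^2\leq e^{\ell/c_0}$, and it is small for $n\geq C\sqrt{s\ell}$. In both cases (\ref{err}) is at most $\alpha/8$ once $n\geq C\sqrt{s\log(1+p/s^2)}$, with $C$ depending on $\epsilon$.

\medskip
{\em Upper bound: FDR and power.} Consider any member of $\cD$. Suppose that (\ref{maxnorm}) holds, that (a)--(c) succeed, and that neither check in (c) errs. Then $f_1,f_2\leq2y$. The symmetric matrix $E=\bar\Delta-\Delta$ has at most $8s$ nonzero entries. By H\"older's inequality, the sum of $r_i$ over its nonzero rows is at most $8s\epsilon$, for each $k$.

We use the identity $\Sigma_1\Delta\Sigma_2=\Sigma_2-\Sigma_1$, on which the estimator of Zhao, Cai and Li (2014) is based. Together with its barred version it gives
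\[
\Sigma_1E\Sigma_2=(\Sigma_1-\bar\Sigma_1)\bar\Delta\Sigma_2+\bar\Sigma_1\bar\Delta(\Sigma_2-\bar\Sigma_2)+(\bar\Sigma_2-\Sigma_2)-(\bar\Sigma_1-\Sigma_1).
\]
Take the Frobenius inner product with $E$. The left side is at least $\kappa^{-2}\|E\|_F^2$. The first two terms on the right involve only the rows $\mu_i$ just bounded, and contribute at most $C\theta\sqrt{s\epsilon}\,\|E\|_F$. The remaining terms have entries $O(\tau)$, and contribute at most $C\tau\sqrt s\,\|E\|_F$. Therefore
\[
\|E\|_F^2\leq C(\epsilon\theta^2+\tau^2)s.
\]

A null pair satisfies $|\Delta_{ij}|\leq C(|\Delta_{ii}|+|\Delta_{jj}|)$. By (b), each false rejection thus has $E_{ij}^2+E_{ii}^2+E_{jj}^2\geq c\theta^2$. Each variable occurs in at most $2d$ rejected pairs, and there are at least $s$ rejections. Hence $\FDP\leq C(\epsilon+\tau^2/\theta^2)$, with $C$ free of $\epsilon$. This is at most $\alpha/2$ for small $\epsilon$ and $n\geq C\theta^{-2}\log p$. We conclude that $\FDR\leq\alpha/2+\alpha/4+p^{-2}\leq\alpha$ on $\cD$.

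At a member of $\cS_0$, on (\ref{maxnorm}), we have $\max_ir_i\leq C\tau^2$ and $\sum_ir_i\leq Cs\tau^2$. So $f_k\leq s(C\tau^2)^\ell\leq y/2$. The procedure then rejects exactly $\cH_1$ with probability at least $1-\alpha/4-p^{-2}$.

\medskip
{\em Lower bound.} The perturbation of Lemma \ref{hide} need not keep $\Delta$ sparse, so we need another construction. We may take $p$ even, since an independent coordinate can be appended. Given precision matrices $\Theta_1,\Theta_2$ of order $p/2$, define
\begin{equation}\label{double}
\Omega_1,\Omega_2=\frac12\begin{pmatrix}\Theta_1+\Theta_2&\pm(\Theta_1-\Theta_2)\\ \pm(\Theta_1-\Theta_2)&\Theta_1+\Theta_2\end{pmatrix}.
\end{equation}
A fixed orthogonal map turns these into $\Theta_1\oplus\Theta_2$ and $\Theta_2\oplus\Theta_1$. The data are thus equivalent to $2n$ observations from each $\Theta_k$. The diagonals in (\ref{double}) agree, and the changed pairs correspond one to one to the nonzero entries of $\Theta_1-\Theta_2$.

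Let $q=\lceil s/4\rceil$ and $m=p/2-2q\geq p/4$. Choose a uniform $q$-subset $\mathcal J$ of $\{1,\ldots,m\}$, and let $\iota$ embed $\mathbb R^q$ in those coordinates. Put $Q=\iota O$, with $O$ an independent Haar matrix in $SO(q)$. Define $a_1,a_2>0$ by $a_1a_2=1$ and $a_1-a_2=x\in(0,1/2]$, and put $h_k=2+1/a_k$. For a vector $(V,V',W)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^m$, take
\[
\Theta_k(Q)=\begin{pmatrix}a_kI&0&Q^\top\\0&I&Q^\top\\Q&Q&I+(h_k-1)QQ^\top\end{pmatrix}.
\]
Under this law $W\sim N(0,I)$. Given $W$, the vectors $V\sim N(-Q^\top W/a_k,I/a_k)$ and $V'\sim N(-Q^\top W,I)$ are independent.

After a rotation of $W$, the matrix splits into an identity and $q$ blocks of order three. Each block and its inverse have trace less than $6$, so the eigenvalues lie in $[1/6,6]$. The dense blocks of $\Theta_k(Q)$ do not depend on $k$, and $QQ^\top$ is the coordinate projection on $\mathcal J$. Hence $\Theta_1(Q)-\Theta_2(Q)$ is diagonal, and is supported on $V$ and $\mathcal J$. Through (\ref{double}) this defines a prior on $\cD$.

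Let $\Theta_k^0$ be the precision matrix obtained by making $(V,V')$ independent of $W$, with the same two marginals. It consists of an identity and $q$ copies of
\[
\diag(a_k,1)-h_k^{-1}\mathbf 1\mathbf 1^\top.
\]
We have $h_1^{-1}-h_2^{-1}=x/(h_1h_2)$ and $9\leq h_1h_2\leq10$. So all four entries of this block change, by amounts between $x/10$ and $x$. The corresponding model (\ref{double}) has at most four nonzero entries in each row, and it has $4q$ changed pairs. It lies in $\cS_0$ if $x/\theta$ and $K_0$ are suitable absolute constants. Only $q$ of its changed pairs are non-null under the prior. By Lemma \ref{two}, a successful procedure requires $\TV\geq3/4-3\alpha\geq0.45$.

Put $t_k=1-1/h_k\leq3/4$. Under $\Theta_k(Q)$, the vector $Z=-(V+V')/\sqrt{h_k(h_k-1)}$ is standard Gaussian. Given $(V,V')$, we have $W\sim N(\sqrt{t_k}\,QZ,\ I-t_kQQ^\top)$. The likelihood ratio against $\Theta_k^0$ is therefore that of $(Z,W)$. For an independent copy $Q'$, (\ref{gauss}) gives
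\[
1+\chi^2=\ep\prod_{k=1}^2\det(I-t_kQ^\top Q')^{-2n}\leq\ep\exp\{Cn^2|\mathcal J\cap\mathcal J'|/q\}.
\]
The inequality follows from Cauchy--Schwarz and Lemma \ref{haar} with $G=t_k\iota^\top\iota'$.

The mean of a convex function of a hypergeometric variable is at most its mean under the corresponding binomial law (Hoeffding, 1963, Theorem 4). Thus
\[
1+\chi^2\leq\exp\{(q^2/m)(e^{Cn^2/q}-1)\}.
\]
If $Cn^2/q\leq0.1\log(1+m/q^2)$, the right side is at most $e^{0.1}$, and $\TV<0.2$. This contradicts $\TV\geq0.45$. Hence $n\geq c\sqrt{s\log(1+p/s^2)}$. \qed

\subsection{Proof of Proposition \ref{eig}}

Let $u\in\{\pm1\}^p$ be uniform, subject to equal signs on matched pairs. Replace $\Omega_2$ by $I+xuu^\top$, where $x=\rho/(1-\rho)$. Every matched pair becomes null. The new covariance is $I-tuu^\top/p$ with $t=xp/(1+xp)$, and $(1-t^2)^{-1}\leq p$.

For an independent copy $u'$, the variable $Y=u^\top u'/p$ lies in $[-1,1]$ and is sub-Gaussian with variance factor $2/p$. Convexity gives $-\log(1-t^2Y^2)\leq Y^2\log p$. By (\ref{gauss}),
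\[
1+\chi^2=\ep(1-t^2Y^2)^{-n/2}\leq(1-2n\log p/p)^{-1/2}\to1.
\]
Lemma \ref{two} with $f=0$ completes the proof. \qed

\end{document}
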